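\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mu}}

\title{Weighted discontinuous Galerkin time-stepping for the
  time-dependent Stokes equations: an order barrier and lower bounds
  for preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Henr\'iquez, Lee, and Rhebergen recently used an exponential weight
  in time to make discontinuous Galerkin time-stepping of degree $k$
  coercive, and so obtained a stage-decoupled preconditioner for the
  time-dependent Stokes equations. We determine what an arbitrary
  weight function on the reference time interval, independent of the
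  time step, can achieve. For every $k\ge1$ the exponential weight
  lowers the classical order from $2k+1$ to exactly $k$ and destroys
  A-stability. For $k\ge2$ no coercive weight has order $2k+1$, while
  the weight $1/(1+t)$ is coercive, L-stable, and of order $2k$. The
  field-of-values constants of the preconditioner are governed by the
  ratio of the continuity and coercivity constants. Among weights of
  order at least $2k+1-m$, with $k\ge2$ and $1\le m\le k+1$, the best
  ratio is $k^2/m$ up to absolute constants. It is
  $k^2/\min\{m,\log k\}$ if the method must be stable on the negative
  real axis, and $k^2$ if it must be A-stable. A quadratic lower bound
  also holds for every stage weighting of every A-stable collocation
  method with nodes in $(0,1]$.
\end{abstract}

\section{Introduction}
\label{s:intro}

We study how far a weight in time can improve the preconditioning of
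high-order discretizations of the time-dependent Stokes equations, and
what this costs in accuracy and stability. On a bounded polygonal or
polyhedral domain $\Omega$, the velocity $u$ and pressure $p$ solve
\begin{equation}
  \label{eq:stokes}
  \partial_tu-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0
  \quad\text{in }\Omega\times(0,T],
  \qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,
\end{equation}
where the viscosity $\nu>0$ is constant.

Discontinuous Galerkin (DG) time-stepping of degree $k$ is L-stable
and has order $2k+1$ at the time nodes \cite{LR}. For $k\ge2$,
however, its discrete time derivative is not coercive in $L^2$.
Henr\'iquez, Lee, and Rhebergen \cite{HLR} restore coercivity by
weighting the integrals over each time step with $e^{-t}$, where
$t\in[0,1]$ is the reference time. Building on \cite{LW}, they then
prove that $k+1$ independent copies of a Cahouet--Chabard
preconditioner \cite{CC,MW} are field-of-values (FOV) equivalent to
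the system matrix, uniformly in the mesh size, time step, and
viscosity. They also rewrite their scheme as a new Runge--Kutta (RK)
method and treat stage-weighted Radau IIA methods. They do not study
the order or the linear stability of the new method, nor the growth of
their constants with $k$.

Exponential weights in time go back at least to French
\cite{French}. When their rate is independent of the time step, as in
\cite{FTW}, the weight on the reference interval tends to one as
$\Delta t\to0$, and so does not give the uniform coercivity needed in
\cite{HLR}. Among spatial discretizations, Trojak and Witherden
\cite{TW} study Jacobi-weighted schemes by Fourier analysis and
computation, and Chalmers, Krivodonova, and Qin \cite{CKQ} exchange
superconvergence for a larger CFL number. Shankar \cite{Shankar}
describes the order and dissipation of DG-type methods built on
quadrature rules for the unweighted integral. For stage weights the
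closest work is that of Dekker \cite{Dekker}, see also \cite[Section
IV.14]{HW}. There the best coercivity constants of the Gauss and Radau
methods are found; in particular, the weights $b_i/c_i$ make Radau IIA
coercive for any number of stages. Growth of the condition number of
block diagonal preconditioners with the number of stages was observed
numerically in \cite{MNS}. We know of no earlier bounds that hold for
all weight functions, or for all A-stable collocation methods.

In this paper we first characterize the weights of a given order. For
$0\le m\le k$, the order is at least $2k+1-m$ exactly when the weight
behaves, on polynomials of degree $2k$, like the reciprocal of a
polynomial of degree at most $m$ that equals one at $t=0$. We show
that the weighted DG method of \cite{HLR} has order exactly $k$ and is
not A-stable for any $k\ge1$, although it is stable on the negative
real axis. For $k\ge2$ every coercive weight loses at least one order.
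The weight $1/(1+t)$ loses only one, is L-stable, and can be used with
the same preconditioner.

We next consider the ratio $\Gamma$ of the continuity and coercivity
constants. For $k\ge2$ and $1\le m\le k+1$ we find its infimum, up to
absolute constants, over all weights of order at least $2k+1-m$. It is
$k^2/m$ with no stability requirement, $k^2/\min\{m,\log k\}$ for
methods that are stable on the negative real axis, and $k^2$ for
A-stable methods. The exponential weight of \cite{HLR} has
$\Gamma\asymp k^2$. So an unconditionally stable method can improve on
it by a factor $\log k$, and by no more.

Two restrictions apply throughout. Order means classical order, that
is, on a fixed spatial mesh. The lower bounds concern FOV constants of
preconditioners of the form used in \cite{HLR}. They are not lower
bounds on GMRES iteration counts, and they do not apply to
differently built solvers such as that of Smears \cite{Smears}, which
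is robust in $k$ for self-adjoint parabolic problems.

Section~\ref{s:precond} relates $\Gamma$ to the FOV constants.
Section~\ref{s:dg} states the main results, derives the order
conditions, and constructs the new weights. The lower bounds are
proved in Section~\ref{s:lower}, and Section~\ref{s:examples} contains
examples.

\section{Preconditioning weighted time discretizations}
\label{s:precond}

Each time discretization in this paper is described by a linear
operator $L$, the discrete time derivative, on a finite-dimensional
real inner product space. We define
\begin{equation}
  \label{eq:Gamma}
  \alpha:=\min_{v\ne0}\frac{\langle Lv,v\rangle}{\|v\|^2},
  \qquad
  \Gamma:=
  \begin{cases}
    \|L\|/\alpha & \text{if }\alpha>0,\\
    \infty & \text{otherwise},
  \end{cases}
\end{equation}
and call $L$ coercive if $\alpha>0$.

Let $V_h\times Q_h$ be a conforming finite element pair with
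continuous pressures of mean zero. Denote by $M,K$ the mass and
stiffness matrices of $V_h$, by $M_q,K_q$ those of $Q_h$, and by $B_0$
the matrix of $b(v,q):=-(\nabla\cdot v,q)$. Let $\tau:=1/\Delta t$. In
an orthonormal temporal basis, the matrix of one time step is
\begin{equation}
  \label{eq:system}
  \mathcal{A}=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix},
  \qquad A=\tau L\otimes M+\nu I\otimes K,\qquad B=I\otimes B_0 .
\end{equation}
For $\theta,\omega,\rho>0$ let $P_v:=I\otimes(\theta\tau M+\nu K)$,
$P_q^{-1}:=I\otimes(\theta\tau K_q^{-1}+\nu M_q^{-1})$, and
\begin{equation*}
  \mathcal{P}:=\begin{bmatrix}\omega P_v&0\\0&\rho P_q\end{bmatrix},
  \qquad
  \mathcal{P}_U:=\begin{bmatrix}\omega P_v&B^T\\0&\rho P_q\end{bmatrix}.
\end{equation*}
The choice $\theta=1$ is the preconditioner of \cite{HLR}. The
matrices $\mathcal{A}$ and $\mathcal{P}_U$ are FOV equivalent with
constants $c_\star,\bar c_\star>0$ if, for all vectors $\mathbf{y}$,
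\begin{equation}
  \label{eq:fov}
  \langle\mathcal{A}\mathbf{y},\mathcal{P}_U\mathbf{y}\rangle_{\mathcal{P}^{-1}}
  \ge c_\star\|\mathcal{P}_U\mathbf{y}\|_{\mathcal{P}^{-1}}^2,
  \qquad
  \langle\mathcal{A}\mathbf{y},\mathcal{P}_U\mathbf{y}\rangle_{\mathcal{P}^{-1}}
  \ge\bar c_\star\|\mathcal{A}\mathbf{y}\|_{\mathcal{P}^{-1}}^2 .
\end{equation}
The resulting bound on the relative residual after $n$ GMRES steps is
$(1-c_\star\bar c_\star)^{n/2}$ \cite{Starke}.

\begin{theorem}
  \label{thm:fov}
  (i) Suppose that $\Gamma<\infty$, let $\theta=\alpha$,
  $\omega=\Gamma^2$, $\rho=1$, and assume that
  \begin{equation}
    \label{eq:infsup}
    \beta^2P_q\le BP_v^{-1}B^T\le c_b^2P_q
  \end{equation}
  with $\beta>0$. Then \eqref{eq:fov} holds with constants that depend
  only on $\Gamma$, $\beta$, and $c_b$.

  (ii) Fix $\theta,\omega,\rho,\tau>0$ and a mesh for which
  $\ker B_0\ne\{0\}$. If \eqref{eq:fov} holds with the same positive
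  constants for all $\nu>0$, then $L$ is coercive and
  $c_\star\bar c_\star\le1/\Gamma$.
\end{theorem}
\begin{proof}
  (i) After diagonalizing $M$ and $K$ simultaneously, the operator
  $P_v^{-1}A$ splits, orthogonally in the $P_v$ inner product, into
  blocks $(\tau L+\nu\lambda I)/(\alpha\tau+\nu\lambda)$ with
  $\lambda>0$. These are convex combinations of $L/\alpha$ and $I$.
  Hence $A$ has coercivity constant $1$ and continuity constant
  $c_a=\Gamma$ in the $P_v$-norm. In this situation \cite[Theorem
  1]{HLR} states that, if \eqref{eq:infsup} holds, $\omega>c_a^2/2$,
  and $\rho\omega>c_a^2/4$, then \eqref{eq:fov} holds with constants
  depending only on $c_a,\beta,c_b,\omega,\rho$.

  (ii) Take $\mathbf{y}=(\mathbf{u},0)$ with
  $\mathbf{u}=v\otimes\phi$, $v\ne0$, and $0\ne\phi\in\ker B_0$. Then
  $\mathcal{A}\mathbf{y}=(A\mathbf{u},0)$ and
  $\mathcal{P}_U\mathbf{y}=(\omega P_v\mathbf{u},0)$. By
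  \eqref{eq:fov} and Cauchy--Schwarz, as $\nu\to0$,
  \begin{equation*}
    c_\star\le\frac{\langle A\mathbf{u},\mathbf{u}\rangle}{\omega\|\mathbf{u}\|_{P_v}^2}
    \to\frac{\langle Lv,v\rangle}{\omega\theta\|v\|^2},
    \qquad
    \bar c_\star\le\frac{\omega\|\mathbf{u}\|_{P_v}}{\|A\mathbf{u}\|_{P_v^{-1}}}
    \to\frac{\omega\theta\|v\|}{\|Lv\|}.
  \end{equation*}
  Minimizing over $v$ gives $c_\star\le\alpha/(\omega\theta)$ and
  $\bar c_\star\le\omega\theta/\|L\|$.
\end{proof}

\begin{remark}
  Condition \eqref{eq:infsup} does not involve $L$. It is the spatial
  condition from \cite{MW} used in \cite{HLR}, with $\tau$ replaced by
  $\theta\tau$. None of the lower bounds below needs it.
\end{remark}

\section{Weighted discontinuous Galerkin time-stepping}
\label{s:dg}

Let $k\ge1$ and $s:=k+1$, and let $\PP_k$ be the polynomials of degree
at most $k$ on $[0,1]$. A \emph{weight} is a finite positive measure
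$\mu$ on $[0,1]$ whose support contains at least $s$ points of
$(0,1]$. It may depend on $k$, but not on $\Delta t$. This covers
$\mathrm{d}\mu=\kappa\dd t$ for every nonzero integrable $\kappa\ge0$,
and the $s$-point right Radau rule of any such measure. We do not
normalize $\mu$, so every positive scaling of the jump term is also
covered. We write $\ip{u}{v}:=\int uv\dd\mu$.

Given the velocity $u_n^-$ at time $t_n$, one step of the method for
\eqref{eq:stokes} finds $u_h\in\PP_k\otimes V_h$ and
$p_h\in\PP_k\otimes Q_h$ with
\begin{multline}
  \label{eq:dg}
  \int\bigl[\tau(u_h',v_h)+\nu(\nabla u_h,\nabla v_h)
  +b(v_h,p_h)-b(u_h,q_h)\bigr]\dd\mu
  +\tau\bigl(u_h(0)-u_n^-,v_h(0)\bigr)
  \\
  =\int\bigl(f(t_n+t\Delta t),v_h\bigr)\dd\mu
\end{multline}
for all $v_h$ and $q_h$ in the same spaces, and sets
$u_{n+1}^-:=u_h(1)$. The weighted DG method of \cite{HLR} corresponds
to $\mathrm{d}\mu=e^{-t}\dd t$, and the RK method of \cite[Section
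3.2.2]{HLR} to the right Radau rule of this measure. The matrix of
\eqref{eq:dg} is \eqref{eq:system}, where $L:\PP_k\to\PP_k$ is given
by
\begin{equation}
  \label{eq:L}
  \ip{Lu}{v}=\ip{u'}{v}+u(0)v(0)\qquad\forall u,v\in\PP_k .
\end{equation}
We write $\Gamma(\mu)$ for the ratio \eqref{eq:Gamma} of this
operator, and call $\mu$ coercive if $L$ is.

In the eigenbasis of the discrete Stokes operator, the velocity in
\eqref{eq:dg} decouples into discretizations of scalar equations
$y'=\lambda y+f$ with $\lambda<0$. We say that $\mu$ has \emph{order}
at least $r$ if, for every such equation with a smooth solution, one
step from exact data has error $O(\Delta t^{r+1})$ at the end of the
step. If $f=0$, a step multiplies the solution by $R(\lambda\Delta t)$,
where $R$ is the stability function. The weight is
\emph{$A_0$-stable} if $|R|\le1$ on $(-\infty,0]$, which is
unconditional $L^2$-stability for \eqref{eq:stokes} with $f=0$. It is
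\emph{A-stable} if $|R(z)|\le1$ for $\operatorname{Re}z\le0$, and
\emph{L-stable} if in addition $R(\infty)=0$. Logarithms are natural.

Our main results are the following two theorems.

\begin{theorem}
  \label{thm:exp}
  Let $k\ge1$ and $\gamma>0$, and let $\mu$ be the measure
  $e^{-\gamma t}\dd t$ or its right Radau rule. Then $\mu$ has order
  exactly $k$, and $R(z)=e^z+Cz^{k+1}+O(z^{k+2})$ with $C\ne0$. The
  weight $\mu$ is not A-stable.
\end{theorem}

\begin{theorem}
  \label{thm:main}
  Let $k\ge2$. No weight of order $2k+1$ is coercive. If $1\le m\le s$
  and $\mu$ is a weight of order at least $2k+1-m$, then
  \begin{subequations}
    \label{eq:main}
    \begin{align}
      \label{eq:main-a}
      \Gamma(\mu)&\ge\frac{k(k-1)}{32\,m},
      \\
      \label{eq:main-b}
      \Gamma(\mu)&\ge\frac{k(k-1)}{32\min\{m,4\log s\}}
      &&\text{if $\mu$ is $A_0$-stable},
      \\
      \label{eq:main-c}
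      \Gamma(\mu)&\ge\frac{k(k-1)}{16}
      &&\text{if $\mu$ is A-stable}.
    \end{align}
  \end{subequations}
  Conversely, for integers $k\ge1$ and $1\le j\le s$, the weight
  $\mathrm{d}\mu_j:=(1+t)^{-j}\dd t$ has order at least $2k+1-j$ and
  satisfies
  \begin{equation}
    \label{eq:upper}
    \Gamma(\mu_j)\le4s(s+j)/j\le8s^2/j .
  \end{equation}
  It is $A_0$-stable if $j\le\log(3k)$, and L-stable if $j=1$.
\end{theorem}

The choices $j=m$, $j=\min\{m,\lfloor\log(3k)\rfloor\}$, and $j=1$
show that the three bounds in \eqref{eq:main} are attained up to
absolute constants. Theorem~\ref{thm:exp} is proved in
Section~\ref{ss:exp}. The first assertion of Theorem~\ref{thm:main} is
proved in Section~\ref{ss:order}, the converse part in
Section~\ref{ss:new}, and \eqref{eq:main} in Section~\ref{ss:lowerdg}.

\subsection{The discrete time derivative}

Let $g\in\PP_k$ be defined by $\ip{g}{v}=v(0)$ for all $v\in\PP_k$.
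Then $g(0)=\|g\|_\mu^2>0$ and
\begin{equation}
  \label{eq:Lg}
  Lu=u'+u(0)g,\qquad\operatorname{tr}L=g(0).
\end{equation}
This way of writing a DG derivative is familiar from flux
reconstruction \cite{Huynh}. The polynomial $g$ is orthogonal to
$\PP_{k-1}$ with respect to $t\dd\mu$, a measure with at least $k+1$
points of support. It therefore has $k$ simple zeros
$0<x_1<\dots<x_k<1$. We set $x_0:=0$ and
\begin{equation}
  \label{eq:F}
  F_i:=\sum_{\substack{0\le j\le k\\j\ne i}}\frac1{x_i-x_j}.
\end{equation}

\begin{lemma}
  \label{lem:matrix}
  There is an orthonormal basis of $\PP_k$ in which the matrix
  $(L_{ij})_{i,j=0}^k$ of $L$ satisfies
  \begin{equation}
    \label{eq:entries}
    L_{ii}=F_i\quad(i\ge1),\qquad
    L_{ij}L_{ji}=-(x_i-x_j)^{-2}\quad(i\ne j).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for
  $x_0,\dots,x_k$. For $i\ne j$ we have $\ell_i\ell_j=tgv$ with
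  $v\in\PP_{k-1}$, and so $\ip{\ell_i}{\ell_j}=0$. In the basis
  $\ell_i/\|\ell_i\|_\mu$ the entries are
  $L_{ij}=(L\ell_j)(x_i)\|\ell_i\|_\mu/\|\ell_j\|_\mu$. By
  \eqref{eq:Lg}, $(L\ell_j)(x_i)=\ell_j'(x_i)$ unless $i=j=0$.
  Finally, $\ell_i'(x_i)=F_i$, and for $i\ne j$,
  $\ell_j'(x_i)=w'(x_i)/(w'(x_j)(x_i-x_j))$ with $w=tg$.
\end{proof}

The next formulas are the analogue of the classical ones for
collocation methods \cite[Section IV.3]{HW}.

\begin{lemma}
  \label{lem:R}
  The operator $L$ is invertible, and $R=N/D$, where
  \begin{equation}
    \label{eq:ND}
    N(z):=-\sum_{j=0}^kg^{(j)}(1)z^{k-j},\qquad
    D(z):=\det(z-L)=z^s-\sum_{j=0}^kg^{(j)}(0)z^{k-j}.
  \end{equation}
  Furthermore,
  \begin{equation}
    \label{eq:Rerror}
    e^{-z}R(z)-1=\frac{z^s}{D(z)}\Psi(z),\qquad
    \Psi(z):=\int_0^1e^{-zt}g(t)\dd t-1 .
  \end{equation}
\end{lemma}
\begin{proof}
  For $z\ne0$ the operator $z-\mathrm{d}/\mathrm{d}t$ on $\PP_k$ has
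  determinant $z^s$, and its inverse maps $g$ to
  $G:=\sum_jg^{(j)}z^{-j-1}$. By \eqref{eq:Lg}, $z-L$ is a rank-one
  modification of this operator, and $\det(z-L)=z^s(1-G(0))$. This is
  the formula for $D$. In particular $D(0)=-g^{(k)}\ne0$.

  We have $R(z)=u(1)$, where $(L-z)u=g$. With $J:=1-u(0)$ this
  equation reads $u'-zu=Jg$. Hence $u=-JG$, so that
  $J=1/(1-G(0))=z^s/D(z)$ and $u(1)=N(z)/D(z)$. Variation of constants
  gives $e^{-z}u(1)=1-J+J\int_0^1e^{-zt}g\dd t$, which is
  \eqref{eq:Rerror}.
\end{proof}

\subsection{Order conditions}
\label{ss:order}

\begin{theorem}
  \label{thm:order}
  Every weight has order at least $k$ and at most $2k+1$. For
  $0\le m\le k$, the order is at least $2k+1-m$ if and only if there
  is a $\chi\in\PP_m$ such that
  \begin{equation}
    \label{eq:chi}
    \chi(0)=1,\qquad
    \int f\chi\dd\mu=\int_0^1f\dd t\quad\forall f\in\PP_{2k-m}.
  \end{equation}
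\end{theorem}
\begin{proof}
  \textbf{Step 1.} We express the order through moments. Let $\Pi$ be
  the $\mu$-orthogonal projection onto $\PP_k$. Let
  $Y(t):=y(t_n+t\Delta t)$ be the exact solution and
  $z:=\lambda\Delta t$. One step computes $u\in\PP_k$ from
  \begin{equation*}
    (L-z)u=Y(0)g+\Pi(Y'-zY).
  \end{equation*}
  For small $z$ the error $u(1)-Y(1)$ is bounded by a constant times
  $\|Y\|_{C^1}$, and it vanishes if $Y\in\PP_k$. Let $e_n(z)$ be the
  error for $Y=t^n$. By Taylor expansion of $y$, the order is at least
  $r$ if and only if $e_n(z)=O(z^{r+1-n})$ for $1\le n\le r$. Since
  $e_n=0$ for $n\le k$, the order is at least $k$.

  Define $v_0,v_1,\ldots\in\PP_k$ by
  \begin{equation}
    \label{eq:vj}
    \ip{Lu}{v_0}=u(1),\qquad\ip{Lu}{v_j}=\ip{u}{v_{j-1}}
    \qquad\forall u\in\PP_k .
  \end{equation}
  Then $(L^{-j-1}\Pi f)(1)=\ip{f}{v_j}$, and the Neumann series for
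  $(L-z)^{-1}$ gives
  \begin{equation}
    \label{eq:en}
    e_n(z)=\ip{nt^{n-1}}{v_0}-1
    +\sum_{j\ge1}z^j\bigl(\ip{nt^{n-1}}{v_j}-\ip{t^n}{v_{j-1}}\bigr).
  \end{equation}
  By induction on $j$, the coefficients with $n+j\le r$ all vanish if
  and only if $\ip{t^{n-1}}{v_j}=(n-1)!/(n+j)!$ for $n+j\le r$. So the
  order is at least $r$ if and only if
  \begin{equation}
    \label{eq:moments}
    \ip{f}{v_j}=\int_0^1f\,\frac{(1-t)^j}{j!}\dd t
    \qquad\text{for all polynomials $f$ with }\deg f+j\le r-1 .
  \end{equation}

  \textbf{Step 2.} Suppose that the order is at least $r=2k+1-m$,
  where we allow $-1\le m\le k$. Since $L1=g$, taking $u=1$ in
  \eqref{eq:vj} and using \eqref{eq:moments} gives $v_j(0)=1/j!$ for
  $0\le j\le r$. For $1\le j\le k-m$ let
  \begin{equation*}
    w:=jv_j-(1-t)v_{j-1}\in\PP_{k+1}.
  \end{equation*}
  Then $w(0)=0$, and $w$ is $\mu$-orthogonal to $\PP_k$ by
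  \eqref{eq:moments}. Writing $w=tq$ with $q\in\PP_k$, we get
  $\int tq^2\dd\mu=0$. The condition on the support of $\mu$ forces
  $q=0$. Therefore $v_{k-m}=(1-t)^{k-m}v_0/(k-m)!$. As
  $v_{k-m}\in\PP_k$ and $v_0(0)=1$, this is impossible for $m=-1$, and
  otherwise gives $v_0\in\PP_m$. Now \eqref{eq:chi} holds with
  $\chi=v_0$ by \eqref{eq:moments}.

  \textbf{Step 3.} Conversely, assume \eqref{eq:chi}. For $u\in\PP_k$
  and $\phi\in\PP_{k-m}$, integration by parts gives
  \begin{equation}
    \label{eq:ibp}
    \ip{Lu}{\chi\phi}=\int_0^1u'\phi\dd t+u(0)\phi(0)
    =u(1)\phi(1)-\ip{u}{\chi\phi'}.
  \end{equation}
  Comparison with \eqref{eq:vj} shows that $v_j=\chi(1-t)^j/j!$ for
  $j\le k-m$. So \eqref{eq:moments} holds with $r=2k+1-m$ for these
  $j$. Only these $j$ occur in the coefficients of \eqref{eq:en} with
  $n\ge k+1$ and $n+j\le r$, which therefore vanish. Since $e_n=0$ for
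  $n\le k$, the order is at least $r$.
\end{proof}

By Theorem~\ref{thm:order}, a weight of order $2k+1$ agrees with
Lebesgue measure on $\PP_{2k}$. If $k\ge2$, then $u=t(1-t)$ gives
$\ip{Lu}{u}=\int_0^1u'u\dd t=0$. This proves the first assertion of
Theorem~\ref{thm:main}.

\begin{remark}
  \label{rem:radau}
  The operator $L$, the ratio $\Gamma$, the function $R$, and the
  order depend only on the moments of $\mu$ of degree at most $2k$.
  They do not change if $\mu$ is replaced by its right Radau rule
  $(w_i,c_i)_{i=1}^s$. The method is then an RK method whose matrix
  represents $L^{-1}$ on nodal values. Under \eqref{eq:chi} it has
  order at least $2k+1-m$ for smooth nonlinear ordinary differential
  equations as well. Indeed, \eqref{eq:ibp} with $\phi=1$ shows that
  its weights are $b_i=w_i\chi(c_i)$. The simplifying assumptions
  $B(2k+1-m)$, $C(k)$, and $D(k-m)$ then follow, respectively, from
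  \eqref{eq:chi}, from \eqref{eq:Lg}, and from \eqref{eq:ibp} with
  $\phi=(1-t^q)/q$. By Butcher's theorem \cite[Theorem IV.5.1]{HW},
  $B(r)$, $C(\eta)$, and $D(\zeta)$ imply order $r$ if
  $r\le\min\{\eta+\zeta+1,2\eta+2\}$.
\end{remark}

\begin{remark}
  The order barrier needs the condition on the support. Let
  $(b_i,c_i)_{i=1}^s$ be the left Radau rule for Lebesgue measure. The
  measure with masses $b_i(1-c_i)$ at the $c_i$ has only $k$ points in
  $(0,1]$. It gives the Radau IA method, of order $2k+1$, with the
  coercive stage weights of \cite[Section IV.14]{HW}.
\end{remark}

\subsection{The exponential weight}
\label{ss:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
  By Remark~\ref{rem:radau} we may take
  $\mathrm{d}\mu=e^{-\gamma t}\dd t$. Since $\ip{1}{g}=1$, we have
  $\Psi(z)=\ip{e^{(\gamma-z)t}-1}{g}$.

  \textbf{Step 1.} We show that $C=\Psi(0)/D(0)$ is not zero. Let
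  $\psi(t):=(e^{\gamma t}-1)/t$, so that $\Psi(0)=\int\psi g\,t\dd\mu$.
  By orthogonality we may subtract from $\psi$ its interpolant in
  $\PP_{k-1}$ at $x_1,\dots,x_k$. Hence
  \begin{equation*}
    \Psi(0)=\int\psi[x_1,\dots,x_k,t]\,g(t)\prod_{i=1}^k(t-x_i)\;t\dd\mu .
  \end{equation*}
  The divided difference is positive because $\psi^{(k)}>0$ on
  $[0,1]$, and $g$ is a nonzero multiple of the product. So
  $\Psi(0)\ne0$. By \eqref{eq:Rerror} the order is at most $k$, and by
  Theorem~\ref{thm:order} it equals $k$.

  \textbf{Step 2.} Let $S(z):=e^{-z}R(z)$. We show that $S-1$ has a
  zero of multiplicity at least $s$ at $z=\gamma$. The function $\Psi$
  has such a zero, because $\ip{t^j}{g}=0$ for $1\le j\le k$. It
  remains to check that $D(\gamma)\ne0$. Integration by parts gives
  \begin{equation*}
    \ip{(L-\gamma)u}{v}=e^{-\gamma}u(1)v(1)-\ip{u}{v'}.
  \end{equation*}
  Suppose that this vanishes for all $v\in\PP_k$. Taking $v=1$ gives
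  $u=(1-t)q$ with $q\in\PP_{k-1}$. Taking $v'=q$ then gives
  $\int(1-t)q^2\dd\mu=0$, so $u=0$.

  \textbf{Step 3.} We count zeros and poles, as in the theory of order
  stars \cite{WHN}. Suppose that $\mu$ is A-stable. Then $|S|\le1$ on
  the imaginary axis, and $S(z)\to0$ as $z\to\infty$ in the closed
  right half-plane, since $\deg N<\deg D$. Let $|w|>1$. By the
  argument principle on a large half-disc, $S-w$ has as many zeros as
  poles in the open right half-plane, and hence at most $s$ zeros
  there.

  On the other hand, $S(z)=1+Cz^s+O(z^{s+1})$ with $s\ge2$. There is a
  ray from the origin into the open right half-plane on which
  $\operatorname{Re}(Cz^s)>0$. For $z_0$ on this ray and close to
  zero, $w:=S(z_0)$ is close to $1$ and $|w|>1$. By Step 2 and
  Rouch\'e's theorem, $S-w$ has at least $s$ zeros near $\gamma$. It
  also vanishes at $z_0$, which is a contradiction.
\end{proof}

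\begin{remark}
  The loss of order is visible for \eqref{eq:dg} on every mesh with
  $\ker B_0\ne\{0\}$. Let $f=0$ and start from a normalized discrete
  Stokes eigenfunction that decays like $e^{\lambda t}$. The $L^2$
  error at time $T$, relative to the semidiscrete solution, is
  \begin{equation*}
    \bigl|R(\lambda\Delta t)^{T/\Delta t}-e^{\lambda T}\bigr|
    =|C|\,|\lambda|^{k+1}Te^{\lambda T}\Delta t^k+O(\Delta t^{k+1}).
  \end{equation*}
\end{remark}

\subsection{A new family of weights}
\label{ss:new}

In the next three lemmas $\mathrm{d}\mu=\kappa\dd t$, where
$\kappa\in C^1([0,1])$ is positive and
\begin{equation}
  \label{eq:kappa}
  \kappa(0)=1,\qquad0<\Lambda_0\le-\kappa'/\kappa\le\Lambda .
\end{equation}
Integration by parts in \eqref{eq:L} gives
\begin{equation}
  \label{eq:sym}
  \ip{Lu}{v}+\ip{Lv}{u}=u(0)v(0)+E(u,v),\qquad
  E(u,v):=\kappa(1)u(1)v(1)+\int_0^1|\kappa'|uv\dd t .
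\end{equation}

\begin{lemma}[Coercivity]
  \label{lem:coercive}
  Under \eqref{eq:kappa}, $\alpha\ge\Lambda_0/2$.
\end{lemma}
\begin{proof}
  Take $v=u$ in \eqref{eq:sym}, as is done in \cite{HLR} for
  $\kappa=e^{-t}$.
\end{proof}

\begin{lemma}[Continuity]
  \label{lem:continuous}
  Under \eqref{eq:kappa}, $\|L\|\le g(0)$ and
  $s^2\le g(0)\le s(s+\Lambda)$.
\end{lemma}
\begin{proof}
  Let $q_0,q_1,\dots$ be the orthonormal polynomials of $\mu$ and
  $d_j:=q_j(0)$, so that $g=\sum_{j\le k}d_jq_j$. We integrate
  $((1-t)\kappa q_j^2)'$ over $[0,1]$ and use
  $\ip{(1-t)q_j'}{q_j}=-j$ to find
  \begin{equation}
    \label{eq:dj}
    d_j^2=2j+1+\int_0^1(1-t)|\kappa'|q_j^2\dd t
    \in[2j+1,\,2j+1+\Lambda]\qquad(j\ge0).
  \end{equation}
  Summing over $j\le k$ gives the bounds on $g(0)$.

  For $j\le i\le k$ we have $\ip{Lq_j}{q_i}=d_id_j$. By
  \eqref{eq:sym}, it follows that $E(q_j,q_j)=d_j^2$, and that
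  $\ip{Lq_j}{q_i}=E(q_j,q_i)$ for $i<j\le k$. Since $E$ is positive
  definite, $|E(q_j,q_i)|\le|d_id_j|$. So every entry of $L$ in this
  basis is bounded by $|d_id_j|$, and the Frobenius norm of $L$ is at
  most $\sum_{j\le k}d_j^2=g(0)$.
\end{proof}

The energy identity \eqref{eq:sym} controls only $\kappa(1)u(1)^2$,
so stability from one step to the next needs a separate argument.

\begin{lemma}[Stability]
  \label{lem:stable}
  If \eqref{eq:kappa} holds with $\Lambda\le\log(3k)$, then $\mu$ is
  $A_0$-stable. In particular, $e^{-t}\dd t$ is $A_0$-stable for all
  $k\ge1$.
\end{lemma}
\begin{proof}
  The proof is given in Appendix~\ref{ap:stable}.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:main}]
  The order of $\mu_j$ follows from Theorem~\ref{thm:order}, with
  $\chi=(1+t)^j$ if $j\le k$. The density of $\mu_j$ satisfies
  \eqref{eq:kappa} with $\Lambda_0=j/2$ and $\Lambda=j$. So
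  Lemmas~\ref{lem:coercive}--\ref{lem:stable} give \eqref{eq:upper}
  and the claim on $A_0$-stability.

  For $j=1$ we use the E-polynomial \cite[Section IV.3]{HW}. For real
  $y$, the polynomial $|D(iy)|^2-|N(iy)|^2$ is even and monic of
  degree $2k+2$. It is $O(y^{2k+1})$ as $y\to0$, because
  $R(z)=e^z+O(z^{2k+1})$. It therefore equals $y^{2k+2}$, and
  $|R(iy)|\le1$. By coercivity, the zeros of $D$ lie in the open right
  half-plane. Since $R(\infty)=0$, the maximum principle gives
  L-stability.
\end{proof}

\section{Lower bounds}
\label{s:lower}

Let $k\ge2$. By Lemma~\ref{lem:matrix}, coercivity forces
$F_i\ge\alpha$ for $1\le i\le k$. In Stieltjes' electrostatic model
\cite[Section 6.7]{Szego}, $F_i$ is the force on a charge at $x_i$ due
to the other charges. These forces can all be large only if the nodes
are shifted towards $t=0$. We will show that order and stability both
limit this shift.

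\subsection{An inequality for the nodes}

Consider any nodes $0=x_0<x_1<\dots<x_k\le1$, with $F_i$ given by
\eqref{eq:F}. We define
\begin{equation*}
  X:=\sum_{i=1}^kx_i,\qquad\delta:=\frac s2-X,\qquad
  S_n:=\sum_{i=1}^kx_i^{-n}\quad(n=1,2).
\end{equation*}
The number $\delta$ measures the shift: it is zero if the $s$ nodes
are symmetric about $1/2$. For every function $\phi$ on the nodes with
$\phi(0)=0$, pairing terms gives
\begin{equation}
  \label{eq:pair}
  \sum_{i=1}^kF_i\phi(x_i)
  =\sum_{0\le i<j\le k}\frac{\phi(x_j)-\phi(x_i)}{x_j-x_i}.
\end{equation}

Let $0=\xi_0<\dots<\xi_k=1$ be the Gauss--Lobatto nodes, that is, the
zeros of $w=t(1-t)\mathcal{L}_k'$, where $\mathcal{L}_k$ is the
Legendre polynomial on $[0,1]$. They are symmetric about $1/2$, and
they carry a quadrature rule with positive weights that is exact on
$\PP_{2k-1}$. Legendre's equation $w'=-k(k+1)\mathcal{L}_k$ shows that
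\begin{equation}
  \label{eq:lobatto}
  \sum_{j\ne i}\frac1{\xi_i-\xi_j}=\frac{w''(\xi_i)}{2w'(\xi_i)}=0
  \qquad(1\le i\le k-1).
\end{equation}

\begin{lemma}
  \label{lem:nodes}
  If $F_i\ge\alpha>0$ for $1\le i\le k$, then
  \begin{equation*}
    S_1\delta\ge\frac{\alpha k(k-1)}{18},\qquad
    S_1^2\le3S_2,\qquad
    \alpha x_k\le\frac{ks}2\le S_1,\qquad
    x_i\le\xi_i\quad(0\le i\le k).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $V:=\sum_ix_i(1-x_i)$. We apply \eqref{eq:pair} with $\phi(0)=0$
  and $\phi(x)$ equal to $x^{-1}$, $1$, $x$, $x^2$, $x(1-x)$, and
  $x^2(1-x)$ for $x>0$. With all sums taken over $1\le i\le k$, this
  gives
  \begin{align*}
    \sum F_ix_i^{-1}&=\tfrac12(3S_2-S_1^2),
    &\sum F_i&=S_1,
    \\
    \sum F_ix_i&=\tfrac12ks,
    &\sum F_ix_i^2&=kX,
    \\
    \sum F_ix_i(1-x_i)&=k\delta,
    &\sum F_ix_i^2(1-x_i)&=\tfrac12\bigl((2k-1)V-X(X-1)\bigr).
  \end{align*}
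  For the last identity, note that the right hand side of
  \eqref{eq:pair} is $kV-\sum_{i<j}x_ix_j$, and that
  $2\sum_{i<j}x_ix_j=X^2-X+V$. All summands on the left are
  nonnegative, so the second and third assertions follow. We also
  obtain
  \begin{equation*}
    S_1\ge k\alpha,\qquad k\delta\ge\alpha V,\qquad
    V\ge\frac{X(X-1)}{2k-1},\qquad S_1X\ge\frac{ks^2}4,
  \end{equation*}
  the last one from $(\sum F_ix_i)^2\le\sum F_i\sum F_ix_i^2$. Let
  $Z:=S_1\delta/\alpha\ge0$. Then $Z\ge k\delta$. If $X\ge1$, we also
  have
  \begin{equation*}
    Z\ge\frac{S_1V}k\ge\frac{s^2(X-1)}{4(2k-1)}\ge\frac k8(X-1),
  \end{equation*}
  and if $X<1$ the inequality $Z\ge k(X-1)/8$ is trivial. Therefore
  $9Z\ge k(\delta+X-1)=k(k-1)/2$, which is the first assertion.

  Finally, suppose that $\max_j(x_j-\xi_j)$ is positive and is
  attained at $j=i$. Then $1\le i\le k-1$. For $j\ne i$ we have
  $x_i-x_j\ge\xi_i-\xi_j$, and these two numbers have the same sign.
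  So $1/(x_i-x_j)\le1/(\xi_i-\xi_j)$. By \eqref{eq:lobatto} this gives
  $F_i\le0$, a contradiction.
\end{proof}

\subsection{Lower bounds for weighted DG time-stepping}
\label{ss:lowerdg}

In this subsection $\mu$ is a coercive weight and $x_1,\dots,x_k$ are
the zeros of $g$. Lemma~\ref{lem:nodes} then applies with $\alpha$
from \eqref{eq:Gamma}.

\begin{lemma}
  \label{lem:master}
  We have $\|L\|\ge S_1/\sqrt3$ and
  $\Gamma(\mu)\,\delta\ge k(k-1)/32$.
\end{lemma}
\begin{proof}
  Each row and each column of $(L_{ij})$ has Euclidean norm at most
  $\|L\|$. By \eqref{eq:entries} and Cauchy--Schwarz,
  $S_2=\sum_{j\ge1}|L_{0j}L_{j0}|\le\|L\|^2$. Both claims now follow
  from Lemma~\ref{lem:nodes}, since $18\sqrt3<32$.
\end{proof}

It remains to bound $\delta$ from above. The first bound uses the
standard sign-change argument for quasi-orthogonal polynomials,
cf.~\cite{Shohat}.

\begin{lemma}[Order]
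  \label{lem:delta-order}
  If $m\ge1$ and $\mu$ has order at least $2k+1-m$, then $\delta\le m$.
\end{lemma}
\begin{proof}
  Since $\delta\le s/2\le k$, we may assume that $m\le k-1$. Let
  $\chi$ be as in \eqref{eq:chi}. For $v\in\PP_{k-1-m}$ the polynomial
  $t\chi v$ belongs to $\PP_k$ and vanishes at zero, and so
  \begin{equation*}
    \int_0^1tgv\dd t=\ip{g}{t\chi v}=0 .
  \end{equation*}
  The integrand has degree at most $2k-1$. With the Gauss--Lobatto
  weights $\eta_i>0$ we obtain
  $\sum_{i=1}^k\eta_i\xi_ig(\xi_i)v(\xi_i)=0$. Also
  $g(\xi_k)=g(1)\ne0$. It follows that the nonzero terms of
  $g(\xi_1),\dots,g(\xi_k)$ change sign at least $k-m$ times.
  Otherwise some $v\in\PP_{k-1-m}$ would have the same signs, and the
  sum would be positive.

  These sign changes give $k-m$ distinct zeros of $g$, the $j$th of
  which exceeds $\xi_j$. Since $\sum_i\xi_i=s/2$ and $\xi_i\le1$, we
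  conclude that $X\ge\xi_1+\dots+\xi_{k-m}\ge s/2-m$.
\end{proof}

\begin{lemma}[A-stability]
  \label{lem:delta-A}
  If $\mu$ is A-stable, then $\delta\le1/2$.
\end{lemma}
\begin{proof}
  Since $g^{(k-1)}(t)=g^{(k)}\cdot(t-X/k)$, \eqref{eq:ND} gives
  \begin{equation}
    \label{eq:lowcoef}
    N(0)=D(0)\ne0,\qquad\frac{N'(0)}{N(0)}=1-\frac Xk,\qquad
    \frac{D'(0)}{D(0)}=-\frac Xk .
  \end{equation}
  By coercivity, $D$ has no zeros in the closed left half-plane. So
  $\Phi(z):=N(-z)/D(z)$ is analytic and bounded there. As $N$ has real
  coefficients, $|\Phi|=|R|\le1$ on the imaginary axis. By the maximum
  principle, $|\Phi|\le1$ on $(-\infty,0]$. Since $\Phi(0)=1$, it
  follows that $0\le\Phi'(0)=2X/k-1$. This is $\delta\le1/2$.
\end{proof}

\begin{lemma}[$A_0$-stability]
  \label{lem:delta-A0}
  If $\mu$ is $A_0$-stable, then $e^{4\delta}\le e^5s^7\Gamma(\mu)^2$.
\end{lemma}
\begin{proof}
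  We bound $|g'(1)|$ from above and from below. By \eqref{eq:ND},
  \begin{equation*}
    h(\zeta):=R(-1/\zeta)\det(I+\zeta L)
    =\sum_{j=0}^k(-1)^jg^{(j)}(1)\zeta^{j+1}
  \end{equation*}
  is a polynomial of degree at most $s$. On the interval
  $[0,1/(s\|L\|)]$ it satisfies $|h|\le(1+1/s)^s\le e$. Markov's
  inequality states that $\max|q'|\le2s^2l^{-1}\max|q|$ for a
  polynomial $q$ of degree at most $s$ on an interval of length $l$.
  Applying it twice gives
  \begin{equation}
    \label{eq:gupper}
    |g'(1)|=\tfrac12|h''(0)|\le2es^6\|L\|^2 .
  \end{equation}

  Next, $g(t)=g(0)\prod_{i=1}^k(1-t/x_i)$. At $t=1$ all terms given by
  the product rule have the same sign. Keeping one of them,
  \begin{equation*}
    |g'(1)|\ge\frac{g(0)}{x_k}\prod_{i=1}^{k-1}\frac{1-x_i}{x_i}.
  \end{equation*}
  We have $g(0)=\operatorname{tr}L\ge s\alpha$, and so
  $g(0)/x_k\ge2\alpha^2/k$ by Lemma~\ref{lem:nodes}. The function
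  $\log((1-x)/x)$ has derivative at most $-4$ on $(0,1)$, and its
  values at $\xi_1,\dots,\xi_{k-1}$ sum to zero by symmetry. Since
  $x_i\le\xi_i$,
  \begin{equation*}
    \sum_{i=1}^{k-1}\log\frac{1-x_i}{x_i}
    \ge4\sum_{i=1}^{k-1}(\xi_i-x_i)
    =4\bigl(\delta-(1-x_k)\bigr)\ge4\delta-4 .
  \end{equation*}
  Therefore $|g'(1)|\ge2\alpha^2k^{-1}e^{4\delta-4}$. Comparison with
  \eqref{eq:gupper} gives the result.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
  If $\mu$ is not coercive, then $\Gamma(\mu)=\infty$. Otherwise
  \eqref{eq:main-a} and \eqref{eq:main-c} follow from
  Lemma~\ref{lem:master}, combined with Lemma~\ref{lem:delta-order}
  and Lemma~\ref{lem:delta-A}, respectively. For \eqref{eq:main-b} we
  may assume that $\Gamma(\mu)\le s^2$. Since $s\ge3$,
  Lemma~\ref{lem:delta-A0} then gives $4\delta\le5+11\log s\le16\log s$.
  So $\delta\le\min\{m,4\log s\}$, and Lemma~\ref{lem:master} applies
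  again. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower bounds for stage-weighted collocation methods}

The other approach in \cite{HLR} keeps the Radau IIA method and
multiplies its stage equations by positive weights $\hat w_i$. For a
method with invertible RK matrix $\mathbb{A}$, this leads to
\eqref{eq:system} with $L=\mathbb{A}^{-1}$ and the inner product
$\sum_i\hat w_iu_iv_i$. We show that the quadratic growth of $\Gamma$
persists if both the weights and the collocation nodes are free.

\begin{theorem}
  \label{thm:collocation}
  For every A-stable collocation method with $k\ge2$ stages and nodes
  $0<x_1<\dots<x_k\le1$, and for all positive stage weights,
  $\Gamma\ge k(k-1)/42$.
\end{theorem}
\begin{proof}
  We may assume that $\alpha>0$. With $x_0=0$ and the Lagrange basis
  for $x_0,\dots,x_k$, we have
  $\mathbb{A}^{-1}=(\ell_j'(x_i))_{i,j=1}^k$. Passing to an orthonormal
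  basis is a diagonal similarity, so \eqref{eq:entries} holds for
  $i,j\ge1$. In particular Lemma~\ref{lem:nodes} applies.

  Let $g:=\prod_{i=1}^k(t-x_i)$ and $G_z:=\sum_{j=0}^kg^{(j)}z^{k-j}$.
  Then $G_z'-zG_z=-z^{k+1}g$ vanishes at the collocation nodes, and so
  $R(z)=G_z(1)/G_z(0)$. This numerator and denominator satisfy
  \eqref{eq:lowcoef}. If $G_z(0)=0$, then the values of $G_z$ at
  $x_1,\dots,x_k$ form an eigenvector of $L$ with eigenvalue $z$, so
  that $\operatorname{Re}z>0$. The proof of Lemma~\ref{lem:delta-A}
  therefore gives $\delta\le1/2$. By Lemma~\ref{lem:nodes},
  $S_1\ge\alpha k(k-1)/9$.

  It remains to bound $S_1$ by $\|L\|$. Let
  $T_n:=\sum_{j\ge2}(x_j-x_1)^{-n}$. In \eqref{eq:pair} take
  $\phi(x_0)=\phi(x_1)=0$ and $\phi(x_j)=1/(x_j-x_1)$ for $j\ge2$.
  This gives
  \begin{equation*}
    0\le\sum_{j\ge2}\frac1{x_j(x_j-x_1)}+T_2-\tfrac12(T_1^2-T_2)
    \le\tfrac12(5T_2-T_1^2).
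  \end{equation*}
  Moreover $F_1=1/x_1-T_1$ and
  $F_1^2+T_2=\sum_{j\ge1}|L_{1j}L_{j1}|\le\|L\|^2$. Hence
  \begin{equation*}
    S_1\le\frac1{x_1}+T_1=F_1+2T_1\le F_1+\sqrt{20\,T_2}\le\sqrt{21}\,\|L\|.
  \end{equation*}
  The result follows because $9\sqrt{21}<42$.
\end{proof}

\section{Examples}
\label{s:examples}

For $k=1$ the results can be checked by hand. With
$a_j:=\int t^j\dd\mu$, Lemma~\ref{lem:R} gives
\begin{equation*}
  R(z)=\frac{1+(1-x_1)z}{1-x_1z+cz^2}=1+z+(x_1-c)z^2+O(z^3),
  \qquad x_1=\frac{a_2}{a_1},\quad c=\frac{a_0a_2-a_1^2}{a_1}.
\end{equation*}
For real $y$, $|R(iy)|\le1$ holds if and only if
$(2(x_1-c)-1)y^2+c^2y^4\ge0$. The weight $e^{-t}$ has
\begin{equation*}
  x_1=\frac{2e-5}{e-2},\qquad c=\frac{e+e^{-1}-3}{e-2},\qquad
  x_1-c\approx0.4878 .
\end{equation*}
So the method is of first order, with the small error constant
$C\approx-0.012$, and $|R(iy)|>1$ for $0<|y|\le1.2$. The weight
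$1/(1+t)$ has
\begin{equation*}
  x_1=\frac{2\log2-1}{2(1-\log2)},\qquad
  c=\frac{3\log2-2}{2(1-\log2)},\qquad x_1-c=\frac12 ,
\end{equation*}
so the method is of second order and L-stable.

Table~\ref{tab:weights} compares four weights for $k\ge2$. For
$e^{-t}$, taking $u=v=t(1-t)$ in \eqref{eq:sym} shows that the bound
$\alpha\ge1/2$ of Lemma~\ref{lem:coercive} is an equality. The bounds
on $\Gamma$ then follow from Lemmas~\ref{lem:continuous},
\ref{lem:nodes}, and \ref{lem:master}. The computations in \cite{HLR}
use $k=2$ and $k=3$. In these two cases, replacing $e^{-t}$ by
$1/(1+t)$ raises the order from $2$ to $4$ and from $3$ to $6$,
respectively, at the same cost per iteration.

\begin{table}[htbp]
  \centering
  \begin{tabular}{llll}
    \toprule
    weight & order & stability & $\Gamma$\\
    \midrule
    $1$ & $2k+1$ & L-stable & $\infty$\\
    $e^{-t}$ & $k$ & $A_0$-stable, not A-stable
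           & between $ks/\sqrt3$ and $2s(s+1)$\\
    $(1+t)^{-1}$ & $2k$ & L-stable & at most $4s(s+1)$\\
    $(1+t)^{-j}$, $j=\lfloor\log(3k)\rfloor$ & $\ge2k+1-j$
           & $A_0$-stable & at most $8s^2/j$\\
    \bottomrule
  \end{tabular}
  \caption{Weighted DG time-stepping of degree $k\ge2$, with $s=k+1$.}
  \label{tab:weights}
\end{table}

\appendix
\section{Proof of Lemma~\ref{lem:stable}}
\label{ap:stable}

Let $\sigma>0$. We show that
$|R(-\sigma)-e^{-\sigma}|\le1-e^{-\sigma}$, which implies
$|R(-\sigma)|\le1$. By \eqref{eq:Rerror},
\begin{equation}
  \label{eq:ap-start}
  R(-\sigma)-e^{-\sigma}=J\,e^{-\sigma}\,\Psi(-\sigma),\qquad
  J:=\frac{(-\sigma)^s}{D(-\sigma)}.
\end{equation}

\textbf{Step 1.} We bound $J$. All zeros of $g$ are positive and
$g(0)>0$, so $(-1)^jg^{(j)}(0)>0$ for $0\le j\le k$. By \eqref{eq:ND}
and Lemma~\ref{lem:continuous},
\begin{equation}
  \label{eq:ap-J}
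  \frac1J=1+\sum_{j=0}^k(-1)^jg^{(j)}(0)\sigma^{-j-1}
  \ge1+\frac{g(0)}\sigma\ge\frac{\sigma+s^2}\sigma .
\end{equation}

\textbf{Step 2.} We bound $\Psi(-\sigma)$. Since $\ip{1}{g}=1$,
\begin{equation*}
  \Psi(-\sigma)=\ip{\psi}{tg},\qquad
  \psi(t):=\frac{e^{\sigma t}/\kappa(t)-1}t .
\end{equation*}
With $q_j$ and $d_j$ as in the proof of Lemma~\ref{lem:continuous},
the Christoffel--Darboux formula \cite[Section 3.2]{Szego} reads
$tg=a(d_kq_{k+1}-d_{k+1}q_k)$, where
$a=\ip{tq_k}{q_{k+1}}=\ip{(t-\frac12)q_k}{q_{k+1}}$. So $|a|\le1/2$,
and \eqref{eq:dj} gives
\begin{equation}
  \label{eq:ap-tg}
  \|tg\|_\mu^2\le\tfrac14(d_k^2+d_{k+1}^2)\le s+\Lambda/2 .
\end{equation}
By \eqref{eq:kappa}, $e^{-\Lambda t}\le\kappa(t)\le1$. Using also the
convexity of $\sinh$ on $[0,\infty)$, we find for $0<t\le1$ that
\begin{equation*}
  0\le\psi\kappa^{1/2}
  =\frac{e^{\sigma t}\kappa^{-1/2}-\kappa^{1/2}}t
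  \le e^{\sigma t/2}\,\frac{2\sinh((\sigma+\Lambda)t/2)}t
  \le e^{\sigma t/2}e^{(\sigma+\Lambda)/2}.
\end{equation*}
Squaring and integrating gives
\begin{equation}
  \label{eq:ap-psi}
  \|\psi\|_\mu^2\le e^{\Lambda}e^{2\sigma}\,\frac{1-e^{-\sigma}}\sigma .
\end{equation}

\textbf{Step 3.} By Cauchy--Schwarz and
\eqref{eq:ap-start}--\eqref{eq:ap-psi},
\begin{equation*}
  |R(-\sigma)-e^{-\sigma}|^2
  \le e^\Lambda\Bigl(s+\frac\Lambda2\Bigr)
  \frac{\sigma(1-e^{-\sigma})}{(\sigma+s^2)^2}.
\end{equation*}
We have $\sigma\le(1+\sigma)(1-e^{-\sigma})$, and
$(\sigma+s^2)^2\ge4(1+\sigma)(s^2-1)$ by the inequality of arithmetic
and geometric means. Since $s^2-1=k(k+2)$ and $e^\Lambda\le3k$,
\begin{equation*}
  \frac{|R(-\sigma)-e^{-\sigma}|^2}{(1-e^{-\sigma})^2}
  \le\frac{3\bigl(k+1+\frac12\log(3k)\bigr)}{4(k+2)}\le1 .
\end{equation*}
The last inequality is equivalent to $\frac32\log(3k)\le k+5$, which
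follows from $\log k\le k/e$. \qed

\end{document}
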